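# Approximability of envy-free pricing with general utilities and few desired items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harder envy-free pricing becomes when utilities are not linear in money. Supply is unlimited, costs are zero, and each of $n$ buyers may purchase any subset of at most $k$ desired items, for a fixed $k\ge2$. For general utilities that can be evaluated efficiently, we give an $O((\log n)^{1-1/k})$-approximation. For separable utilities $\nu(S)-g(p_S)$, where $g$ is an increasing bijection of $\mathbb R_+$, we prove a dichotomy: assuming $\mathrm P\ne\mathrm{NP}$, a constant factor is achievable exactly when $g^{-1}$ is doubling. Using the recently announced Unique Games Theorem, we also show that the exponent $1-1/k$ is optimal for $g(p)=\log_2(1+p)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, and that for $g(p)=p^\gamma$ the best ratio is $\gamma^{-1+o(1)}$ as $\gamma\to0$ unless $\mathrm P=\mathrm{NP}$. All lower bounds hold for additive valuations, for which the linear problem is trivial.

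**Keywords.** Envy-free pricing, separable utilities, hardness of approximation

## 1 Introduction

A seller posts a price for each item, and every buyer takes a bundle that she likes best at those prices. Maximising the seller's profit is the envy-free pricing problem of Guruswami et al. [14]. Most work on it takes utility to be value minus payment. Gupte and Zhu [13] allow general utilities, including the *separable* ones $\nu(S)-g(p_S)$. They show that the chain structure of optimal unit-demand prices survives in this generality, and they classify exact solvability by the number of items that a buyer desires. This leads us to ask: *when each buyer desires only a few items, for which utilities can the profit be approximated as well as in the linear case?*

With linear utilities, a single price gives a logarithmic approximation [3, 14], which is nearly optimal for unrestricted buyers [8]. If buyers are single-minded or have unit demand, and desire at most $k$ items, the ratio improves to $O(k)$ [2, 7]. There is a lower bound of $k^{1-\varepsilon}$ [9], and the factor 4 for $k=2$ is optimal under the Unique Games Conjecture [19]. Superconstant hardness for two items is known when items may be sold below cost [23]. Nonlinear utilities have been studied in Bayesian single-item auctions [12]. For our problem, we know of no earlier guarantee beyond the $O(\log n)$ of a single price, and of no lower bound that grows with $n$ for fixed $k$.

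The $O(k)$-approximations price a random set of items and either give away or withdraw the others. For unit demand this argument does not use linearity. For bundles it can fail badly. Let $g(p)=\log_2(1+p)$, and let a buyer value two items additively at 10 each. If the first costs $2^{10}-1$, she will pay $2^{20}-2^{10}$ for the second. If the first is free or withdrawn, she will pay at most $2^{10}-1$ for the second. The cheap item earns almost nothing itself, yet its price must lie in the right range. We determine how much difficulty this effect creates.

### 1.1 Our Results

§2 describes the market, which has unlimited supply, no costs, and a fixed bound $k\ge2$ on the number of desired items. §3 constructs a family of envy-free prices that can be searched efficiently, provided utilities can be evaluated efficiently. §4 uses it to obtain an $O((\log n)^{1-1/k})$-approximation for general utilities (Theorem 4.1), and a constant factor for separable utilities whenever doubling a valuation multiplies the willingness to pay by at most a constant (Corollary 4.3).

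§5 gives the lower bounds, which are collected in Table 1. Every increasing bijection $g$ without this doubling property makes constant-factor approximation NP-hard (Theorem 5.1). The exponent $1-1/k$ is optimal for logarithmic $g$ unless NP has quasi-polynomial algorithms (Theorem 5.2), and our ratio for $g(p)=p^\gamma$ is nearly optimal for small $\gamma$ unless $\mathrm P=\mathrm{NP}$ (Theorem 5.3). Theorem 5.1 needs only Label Cover. The other two use the Unique Games Theorem of the preprint [22], and may also be read as conditional on the Unique Games Conjecture.

## 2 Problem Setup

We use the model of [13] with one category, unlimited supply, zero costs and zero preferred utility levels. There are $n\ge2$ buyers. Buyer $i$ desires a set $J_i$ of at most $k$ items and may buy any $S\subseteq J_i$. The seller chooses prices $p_j\in[0,\infty]$, and $p_S:=\sum_{j\in S}p_j$. An infinite price withdraws an item. This agrees with [13], where unsold items cause no envy.

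**Assumption 2.1 (General utilities).** The utility $\varphi_i(S,p_S)$ is continuous and strictly decreasing in $p_S$, and $\varphi_i(\emptyset,0)=0$. For each $S\subseteq J_i$ there is a finite *willingness to pay* $W_{i,S}\ge0$ with $\varphi_i(S,W_{i,S})=0$.

**Assumption 2.2 (Efficient evaluation).** Two utilities of a buyer can be compared in polynomial time at rational payments. For every nonzero $W_{i,S}$, the number $|\log W_{i,S}|$ is polynomially bounded in the input size.

Our algorithms are deterministic and use both assumptions. The lower bounds apply even to estimating the optimal profit.

### Nomenclature

Utilities are *separable* if $\varphi_i(S,p_S)=\nu_i(S)-g(p_S)$, where the valuations are nonnegative rationals, $\nu_i(\emptyset)=0$, and $g$ is a fixed increasing bijection of $\mathbb R_+$. Then $W_{i,S}=g^{-1}(\nu_i(S))$. A valuation is *additive* if $\nu_i(S)=\sum_{j\in S}\nu_{ij}$.

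**Definition 2.3 (Doubling).** We say that $g^{-1}$ is *doubling* if there is a constant $C$ with $g^{-1}(2y)\le Cg^{-1}(y)$ for all $y\ge0$. Equivalently, $g(Cp)\ge2g(p)$ for all $p\ge0$.

This holds for all convex $g$ and all powers $p^\gamma$, and fails for $\log_2(1+p)$. When it holds, the second part of Assumption 2.2 is automatic.

### Combinatorial formulation

An allocation $\mathcal A=(A_1,\dots,A_n)$ is *envy-free* at $p$ if each $A_i$ maximises $\varphi_i(S,p_S)$ over $S\subseteq J_i$. The problem is to compute
$$\mathrm{OPT}:=\max\Big\{\sum_i p_{A_i}:\ \mathcal A\text{ is envy-free at }p\Big\}.$$
The maximum is attained, because utilities are continuous and any price above all the $W_{i,S}$ acts as $\infty$. A $\rho$-approximation earns at least $\mathrm{OPT}/\rho$. Constants in $O(\cdot)$ may depend on $k$.

## 3 Feasible Envy-free Prices

Assume that $\mathrm{OPT}>0$, fix an optimal solution $(p,\mathcal A)$, and put $P_i:=p_{A_i}$. The *level* of a sold item is $\ell_j:=\lfloor\log_kp_j\rfloor$, or $-\infty$ if it is free. If $P_i>0$, let $t_i:=\max_{j\in A_i}\ell_j$, and call $t_i-\ell_j$ the *depth* of $j\in A_i$. Then
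$$k^{t_i}\le P_i\le k^{t_i+2}.\tag{1}$$

**Lemma 3.1.** *One can compute an interval $I$ of $O(\log n)$ integers such that the buyers with $t_i\in I$ pay at least $\mathrm{OPT}/2$ in total.*

*Proof.* Let $W^*=W_{i,S}$ be the largest willingness to pay. Pricing each item of $S$ at $W^*/k$ and withdrawing the rest shows that $\mathrm{OPT}\ge W^*/k$. Hence the buyers who pay less than $W^*/(2kn)$ contribute at most $\mathrm{OPT}/2$. By (1), the others have $W^*/(2k^3n)\le k^{t_i}\le W^*$. Assumption 2.2 lets us find $W^*$ within a factor 2. ∎

We call the buyers with $t_i\in I$ *major*. The next lemma is the rounding of Kleinberg and Tardos [17], used for maximisation as in [18].

**Lemma 3.2.** *Let $F$ and $I$ be finite sets. Consider nonnegatively weighted constraints, each requiring all members of a nonempty set $e\subseteq F$ with $|e|\le k$ to receive a specified label $t\in I$. A labelling $F\to I$ that satisfies at least $1/k$ of the optimal weight can be found in polynomial time.*

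*Proof.* Given $x\ge0$ with $\sum_tx_{jt}=1$ for every $j$, define the *share* of a constraint $(e,t)$ as its weight times $\min_{j\in e}x_{jt}$. Maximise the total share by linear programming. The result is at least the optimal weight.

A constraint is *live* while none of its members is labelled. A step $(t,\vartheta)$ gives the label $t$ to all unlabelled $j$ with $x_{jt}\ge\vartheta$. Its gain is the weight of the live constraints that it satisfies. Its loss is the share of the live constraints that it touches.

Sum over $t$ and integrate over $\vartheta\in(0,1]$. A live constraint contributes exactly its share to the gain, and at most $\sum_t\max_{j\in e}x_{jt}\le k$ times its share to the loss. So while the live share is positive, some step has a positive gain that is at least $1/k$ of its loss. Only the thresholds $\vartheta=x_{jt}$ need to be tried. Repeat until no live share remains, and then complete the labelling arbitrarily. ∎

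A *frame* consists of a number $a\ge1$, a price $\theta\ge0$, and a partition of the items into *flexible* items $F$, *fillers* $Z$ and withdrawn items $X$. Every filler costs $\theta$. A flexible item with label $t\in I$ costs $k^{t-1}/a$.

To *solve* a frame, create a constraint $(J_i\cap F,t)$ for each buyer $i$ with $J_i\cap F\ne\emptyset$ and each $t\in I$. This constraint determines all the prices in $J_i$. Its weight is the largest payment among the buyer's optimal bundles at those prices. Now apply Lemma 3.2. At most one constraint per buyer is satisfied, so the profit is at least the satisfied weight.

We draw the partition by placing the items in the three classes uniformly and $k$-wise independently. Polynomials of degree less than $k$ over a field of characteristic 3 give such a distribution with polynomial support, so an algorithm can try every partition in the support.

For the analysis, fix an integer $w\ge1$ and choose a uniformly random residue class modulo $w$. The *reference labelling* gives $j\in F$ the least integer in this class that is at least $\ell_j$. If that integer does not exist or is outside $I$, the label is arbitrary. Let $p'$ denote the resulting prices. A major buyer $i$ is *aligned* if

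- $t_i$ lies in the residue class,
- the items of $A_i$ with depth less than $w$ are flexible, and
- the other items of $A_i$ are fillers, and $J_i\setminus A_i\subseteq X$.

This has probability at least $3^{-k}/w$. All flexible items desired by an aligned buyer have the label $t_i$. An aligned buyer is *loyal* if, at $p'$, she weakly prefers $A_i$ to every subset of $A_i\cap Z$.

**Lemma 3.3.** *Solving a frame earns at least $\frac1{ak^4}\sum_{i\text{ loyal}}P_i$.*

*Proof.* A loyal buyer has an optimal bundle at $p'$ that contains a flexible item. So the reference labelling satisfies one of her constraints, and by (1) its weight is at least $k^{t_i-1}/a\ge P_i/(ak^3)$. Apply Lemma 3.2. ∎

## 4 Near-optimal Prices for Unlimited Supply

### 4.1 General utilities

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every fixed $k\ge2$ there is a polynomial-time $O((\log n)^{1-1/k})$-approximation.*

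The idea is that the depths in any bundle leave a large gap. Items on the shallow side of the gap share one price, which is optimised. Items on the deep side share a random price.

*Proof.* Let $Q:=\max\{2,\lceil|I|^{1/k}\rceil\}$. Choose $h$ uniformly among the $2Q^k$ consecutive integers ending at $\max I$, and use the frame with $a=1$ and $\theta=k^{h-1}$. For the analysis, choose $r$ uniformly from $\{0,\dots,k-1\}$ and let $w=Q^r$.

Fix a major buyer $i$. At most $k-1$ items of $A_i$ have nonzero depth. So with probability at least $1/k$, none has depth in $[Q^r,Q^{r+1})$. Given such an $r$, she is aligned with probability at least $3^{-k}Q^{-r}$. Independently,
$$t_i-Q^{r+1}+2\le h\le t_i$$
holds with probability $(Q^{r+1}-1)/(2Q^k)\ge Q^{r+1-k}/4$. All these events therefore occur with probability at least $Q^{1-k}/(4k3^k)$.

When they occur, every item of $A_i$ costs at most $k^{t_i-1}$, so $p'_{A_i}\le P_i$. Every filler $j\in A_i$ has $\ell_j\le t_i-Q^{r+1}\le h-2$, so $p'_j=k^{h-1}\ge p_j$. Thus $A_i$ has become no dearer, and the subsets of $A_i\cap Z$ have become no cheaper. Since $A_i$ was optimal at $p$, the buyer is loyal.

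By Lemmas 3.1 and 3.3, the best of the polynomially many frames earns $\Omega(Q^{1-k}\,\mathrm{OPT})$. Finally, $Q^{k-1}=O((\log n)^{1-1/k})$. ∎

### 4.2 Separable utilities

If $g$ grows quickly enough, a discount on the flexible items compensates for giving the fillers away.

**Theorem 4.2.** *Let the utilities be separable and satisfy Assumption 2.2. Suppose that integers $a,B\ge2$ satisfy*
$$g(P)-g(P/a)\ge g(P/B)\qquad\text{for all }P\ge0.\tag{2}$$
*Then for every fixed $k\ge2$ there is a polynomial-time $O(a\log B)$-approximation.*

*Proof.* Use frames with this $a$ and with $\theta=0$, and let $w=\lceil\log_kB\rceil+2$. For an aligned buyer, (1) gives $p'_{A_i}\le P_i/a$. Every $S\subseteq A_i\cap Z$ has $p_S\le k^{t_i-w+2}\le P_i/B$. By envy-freeness at $p$ and then (2),
$$\nu_i(S)\le\nu_i(A_i)-g(P_i)+g(p_S)\le\nu_i(A_i)-g(P_i/a)\le\nu_i(A_i)-g(p'_{A_i}).$$
So every aligned buyer is loyal. The best frame earns $\Omega(\mathrm{OPT}/(aw))$ by Lemmas 3.1 and 3.3. ∎

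**Corollary 4.3.** *In the setting of Theorem 4.2, a constant ratio is achievable whenever $g^{-1}$ is doubling. For $g(p)=p^\gamma$ with $0<\gamma\le1$, the ratio $O(\gamma^{-1}\log(2/\gamma))$ is achievable.*

*Proof.* In the first case take $a=B$ to be an integer doubling constant. In the second take $a=2$ and $B=\lceil(2/\gamma)^{1/\gamma}\rceil$, and use $1-2^{-\gamma}\ge\gamma/2$. ∎

## 5 Complexity Analysis

For unit demand, the exact problem is already NP-hard with two desired items when supply is unlimited [13, 14], and with three when supply is limited [10]. Our hard instances have additive valuations instead. With linear utilities such a market splits into single-item markets and is solved exactly, so the hardness below is caused by $g$ alone.

| Function $g$ | Algorithm, any valuations | Hardness, additive valuations |
|---|---|---|
| linear | $O(1)$, Corollary 4.3 | none |
| $p^\gamma$, $\gamma$ small | $O(\gamma^{-1}\log(2/\gamma))$, Corollary 4.3 | $\gamma^{-(1-\varepsilon)}$, Theorem 5.3 |
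| $g^{-1}$ not doubling | $O((\log n)^{1-1/k})$, Theorem 4.1 | every constant, Theorem 5.1 |
| $\log_2(1+p)$ | $O((\log n)^{1-1/k})$, Theorem 4.1 | $(\log n)^{1-1/k-\varepsilon}$, Theorem 5.2 |

*Table 1: Approximability for fixed $k\ge2$, under the assumptions of the cited statements.*

**Theorem 5.1.** *Let $g$ be an increasing bijection of $\mathbb R_+$ whose inverse is not doubling. It is NP-hard to approximate $\mathrm{OPT}$ within any constant factor, even when valuations are additive and each buyer desires two items.*

*Consequently, under Assumption 2.2 and $\mathrm P\ne\mathrm{NP}$, for each fixed $k\ge2$ the separable problem has a polynomial-time constant-factor approximation if and only if $g^{-1}$ is doubling.*

The next two theorems assume the Unique Games Theorem, which is stated in §5.3.

**Theorem 5.2.** *Let $g(p)=\log_2(1+p)$, and fix $k\ge2$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $(\log n)^{1-1/k-\varepsilon}$, even for additive valuations.*

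**Theorem 5.3.** *For every $\varepsilon>0$ and all sufficiently small $\gamma>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $\gamma^{-(1-\varepsilon)}$ for $g(p)=p^\gamma$, even when valuations are additive and each buyer desires two items.*

All three proofs use one construction of markets, which we give first.

### 5.1 Markets from guessing systems

A *guessing system* is a random tuple $(V,S)=(V_1,\dots,V_k,S_1,\dots,S_k)$ with $S_r\in[Q]:=\{1,\dots,Q\}$. It is given by listing its outcomes with their rational probabilities, each at least $1/\Delta$. Define
$$\mathrm{guess}:=\max_{f_1,\dots,f_k}\Pr[f_r(V_r)=S_r\text{ for all }r].$$

We read $s\in[Q]^k$ as a number in base $b:=Q+1$. Put
$$z_r(s):=\sum_{u\le r}s_ub^{k-u},\qquad z(s):=z_k(s),\qquad L:=b^k.$$
The *items* are the tuples $(r,v_r,s_1,\dots,s_{r-1})$. Each outcome $(v,s)$ thus determines $k$ items, numbered by $r$.

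A *level map* assigns a number in $\{0,\dots,L\}$ to every item. It *captures* $(v,s)$ if the levels $\lambda_1,\dots,\lambda_k$ of that outcome's items satisfy
$$z_r(s)\le\max_{u\le r}\lambda_u\le z(s)\qquad\text{for all }r.\tag{3}$$
Let $\mathrm{cap}$ be the largest probability of capture by a level map.

**Lemma 5.4.** *Given a level map and $v$, at most one $s$ satisfies (3).*

*Proof.* By (3), $s_r$ is the $r$th leading digit of $\max_{u\le r}\lambda_u$. This maximum is determined by $v$ and $s_1,\dots,s_{r-1}$. Use induction on $r$. ∎

**Definition 5.5 (Ladder).** Positive rationals $\pi_0,\dots,\pi_{L-1}$ form a *ladder* for $g$ with tolerance $\eta\in(0,1)$ if

- (L1) $2k^2\pi_{y-1}<\eta\pi_y$ for $1\le y<L$, and
- (L2) $g(\pi_y/2)-g(2k^2\pi_{y-1})>g(2k\pi_z)-g(\eta\pi_z)$ whenever $y=z_r(s)$ and $z=z(s)$ for some $s\in[Q]^k$ and $r<k$.

Condition (L2) says that moving one rung down on a cheap item matters more to the buyer than a large discount on the whole bundle.

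Given a ladder, choose rationals
$$\underline\nu_y\in\big(g(\pi_y/2),\,g(\pi_y)\big),\qquad\overline\nu_y\in\big(g(k\pi_y),\,g(2k\pi_y)\big),$$
and let $\Pi:=\Delta\pi_{L-1}$. For each outcome $(v,s)$ create $\lceil\Pi\Pr[v,s]/\pi_{z(s)}\rceil$ buyers who desire its $k$ items. Their valuation is additive. The first $r$ items are together worth $\underline\nu_{z_r(s)}$ for $r<k$, and all $k$ items are worth $\overline\nu_{z(s)}$. By (L1), every item has positive value.

Rounding up at most doubles each multiplicity, so $n\le2\Pi/\pi_0$. Geometric price scales with inversely proportional multiplicities are a standard device in pricing reductions; see [15, 19].

**Proposition 5.6.** $\Pi\cdot\mathrm{guess}\le\mathrm{OPT}\le2\Pi\,(2k\cdot\mathrm{cap}+\eta)$.

*Proof.* We write $z_r$ and $z$ for $z_r(s)$ and $z(s)$.

For the lower bound, take functions $f_r$. Price the item $(r,v_r,s_1,\dots,s_{r-1})$ at $\pi_y$, where $y=\sum_{u<r}s_ub^{k-u}+f_r(v_r)b^{k-r}$. If all guesses for $(v,s)$ are correct, its $r$th item costs $\pi_{z_r}$. The full bundle then costs at most $k\pi_z$ and has positive utility. A bundle whose last item is $r<k$ has utility at most $\underline\nu_{z_r}-g(\pi_{z_r})<0$. So the buyers of this outcome take item $k$ and pay at least $\pi_z$ each.

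For the upper bound, take any envy-free solution. Give item $j$ the least level $y$ with $p_j\le2k\pi_y$, or level $L$ if there is none. A buyer of outcome $(v,s)$ has nonnegative utility, so she pays at most $2k\pi_z$. It suffices to show that $(v,s)$ is captured whenever one of its buyers takes a bundle $T$ with $p_T>\eta\pi_z$. Such a buyer has utility less than
$$\sigma:=g(2k\pi_z)-g(\eta\pi_z).$$

First, $T$ is the full bundle. If item $k$ were missing, then $g(p_T)\le\underline\nu_{z_{k-1}}<g(\pi_{z-1})$, contrary to (L1). An item $r<k$ is worth more than $g(\pi_{z_r}/2)-g(\pi_{z_r-1})$, which exceeds $\sigma$ by (L2). If it were missing, the utility of $T$ would be negative.

Since $T$ is full and $p_T\le2k\pi_z$, all $k$ levels are at most $z$. Suppose that the first $r$ levels are all less than $z_r$. Then these $r$ items cost at most $2k^2\pi_{z_r-1}$ in total. For $r=k$ this contradicts (L1). For $r<k$, (L2) shows that these items alone give utility more than $\sigma$, which contradicts envy-freeness. Hence (3) holds. ∎

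**Lemma 5.7.** *Ladders exist in each of the following cases.*

1. *$g(p)=\log_2(1+p)$, with any $k,Q,\eta$. One can take $\pi_y=\kappa^{y+1}$ for any integer $\kappa>12k^3/\eta$, and take all valuations to be half-integers.*
2. *$g(p)=p^\gamma$, $k=2$ and $\eta=Q^{-2}$, provided that $(4\kappa^{Q+1})^\gamma\le2$ for $\kappa:=257Q^4$.*
3. *$g^{-1}$ is not doubling and $k=2$, with any $Q,\eta$.*

*Proof.* (1) Condition (L1) is clear. The left side of (L2) is at least $\log_2(\kappa/(6k^2))$, and the right side is at most $\log_2(2k/\eta)$. The intervals for $\underline\nu_y$ and $\overline\nu_y$ have length greater than $1/2$.

(2) Take $\pi_y=\kappa^y$, which satisfies (L1). The left side of (L2) is
$$\pi_{y-1}^\gamma\big((\kappa/2)^\gamma-8^\gamma\big)\ge\pi_{y-1}^\gamma\,\gamma\ln(\kappa/16).$$
Since $z\le y+Q$, the right side is at most
$$(4\pi_z)^\gamma\,\gamma\ln(4/\eta)\le2\pi_{y-1}^\gamma\,\gamma\ln(4/\eta).$$
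Finally, $\kappa/16>(4/\eta)^2$.

(3) Fix an integer $\kappa>8/\eta$ and let $A:=8\kappa^Q$. The set $\{x>0:g(Ax)<\frac32g(x)\}$ is open. It is not contained in a compact subset of $(0,\infty)$. Otherwise continuity and strict monotonicity would give $\inf_xg(Ax)/g(x)>1$, and some power of $A$ would be a doubling constant.

The set therefore accumulates at $0$ or at $\infty$. Since $g$ is an increasing bijection of $\mathbb R_+$, we can choose rationals $x_0<\dots<x_Q$ in it with
$$2Ax_{u-1}<\eta x_u\quad\text{and}\quad g(2Ax_{u-1})<g(x_u)/2\qquad(1\le u\le Q).$$
Put $\pi_{ub+u'}:=2\kappa^{u'}x_u$ for $0\le u,u'\le Q$. Then (L1) holds. In (L2), the left side is $g(x_{s_1})-g(2Ax_{s_1-1})>g(x_{s_1})/2$. The right side is at most $g(Ax_{s_1})-g(x_{s_1})<g(x_{s_1})/2$. ∎

### 5.2 Proof of Theorem 5.1

A Label Cover instance is a bipartite graph whose edges $e=(u,v)$ carry maps $\psi_e:[Q]\to[Q]$. A labelling $\lambda$ satisfies $e$ if $\lambda(u)=\psi_e(\lambda(v))$. For every integer $q\ge2$ there is a $Q\ge q$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $q^{-4}$ of the edges can be satisfied [1, 24].

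Choose uniformly and independently an edge $e=(u,v)$, a function $x:[Q]\to[q]$, and $l,o\in[Q]$. Set
$$V_1=(u,x),\qquad V_2=(v,o),\qquad S_1=x(\psi_e(l)),\qquad S_2=l+o\pmod Q.$$
If $\lambda$ satisfies every edge, the guesses $x(\lambda(u))$ and $\lambda(v)+o$ are correct whenever $l=\lambda(v)$. So $\mathrm{guess}\ge1/Q$.

In the other case, we claim that all functions $f_1,f_2$ satisfy
$$\Pr[f_1(V_1)=S_1,\ f_2(V_2,S_1)=S_2]\le\frac3{qQ}.\tag{4}$$
For $y\in[q]$, let $\mathcal L(u,y)$ be the set of labels $l'$ with
$$\Pr_x[f_1(u,x)=y\mid x(l')=y]>\Pr_x[f_1(u,x)=y]+1/q.$$
The functions $x\mapsto(q\mathbf 1[x(l')=y]-1)/\sqrt{q-1}$ are orthonormal as $l'$ varies. Bessel's inequality therefore gives $|\mathcal L(u,y)|\le q^3$.

Fix $o$, and put $l_{v,y}:=f_2((v,o),y)-o$. For each $y$, we have $\psi_e(l_{v,y})\in\mathcal L(u,y)$ on at most a fraction $1/q$ of the edges. Otherwise, labelling $v$ by $l_{v,y}$ and $u$ by a random member of $\mathcal L(u,y)$ would satisfy more than a fraction $q^{-4}$. Hence the probability in (4), given $o$, equals
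$$\frac1{qQ}\sum_y\mathbb E_e\Pr_x\big[f_1(u,x)=y\mid x(\psi_e(l_{v,y}))=y\big]\le\frac1{qQ}\sum_y\Big(\mathbb E_e\Pr_x[f_1(u,x)=y]+\frac2q\Big)=\frac3{qQ}.$$

Now consider a level map, and let $f_1(V_1)$ be the leading digit of $\lambda_1$. Capture implies $f_1(V_1)=S_1$, together with $\lambda_2=z(S)$ or $\lambda_1=z(S)$. The first alternative is bounded by (4), with $f_2$ the last digit of $\lambda_2$. Since $S_2$ is uniform given $(V_1,S_1)$, the second has probability at most $\Pr[f_1(V_1)=S_1]/Q$. This is the left side of (4) for a constant $f_2$. So $\mathrm{cap}\le6/(qQ)$.

Apply Proposition 5.6 with the ladder of Lemma 5.7(3) and $\eta=1/(qQ)$. The ladder and the valuations are constants, so the reduction takes polynomial time. It distinguishes $\mathrm{OPT}\ge\Pi/Q$ from $\mathrm{OPT}\le50\Pi/(qQ)$, and $q$ is arbitrary. The last assertion of the theorem follows from Corollary 4.3. ∎

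### 5.3 Guessing systems with a nearly optimal gap

For the quantitative bounds, the gap must be about $Q^{k-1}$, and the system must stay small while $Q$ grows. We combine the noisy $k$-query test of [16, 20] with the short code of Barak et al. [4]. The following results are used.

- **Unique Games Theorem** [22, Theorem 1.1]. For every $\delta\in(0,1/2)$ there is a polynomial-time reduction from 3SAT to unweighted bipartite games with labels in a fixed space $\mathbb F_2^{h_0}$ and constraints $\lambda(u)=\lambda(v)+c$. Satisfiable formulas give value at least $1-\delta$, and the others give value at most $1/2$.
- **Parallel repetition** [11, Corollary 1.2]. The $t$-fold repetition of a projection game of value at most $1/2$ has value at most $2^{-t/64}$.
- **Reed–Muller testing** [5, Theorem 1]. There is an absolute constant $\epsilon_1>0$ with the following property. Let $h>d$, and let $f:\mathbb F_2^h\to\mathbb F_2$ differ in at least $R$ points from every polynomial of degree at most $h-d-1$. Then $f$ has odd sum on a random affine subspace of codimension $d$ with probability at least $\min\{R2^{-d-1},\epsilon_1\}$.
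- **Bonami's inequality** [21, Theorem 9.21]. A polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\|f\|_K\le(K-1)^{D/2}\|f\|_2$ for $K\ge2$.

**Proposition 5.8.** *Assume the Unique Games Theorem, and fix $k\ge2$ and $\varepsilon\in(0,1)$. Given a 3SAT formula of size $N$ and a sufficiently large power of two $Q$, one can construct a guessing system with $\Delta=N^{O(\log Q)}2^{(\log Q)^{O(1)}}$ in time $\Delta^{O(1)}$. If the formula is satisfiable, then $\mathrm{guess}\ge Q^{-1-\varepsilon}$. Otherwise $\mathrm{cap}\le Q^{-k+\varepsilon}$.*

**Parameters.** From now on, constants in $O(\cdot)$ may also depend on $\varepsilon$. Choose the following constants in order:

- $\omega:=k^2+k+1$, and an even integer $K\ge4k\omega/\varepsilon$;
- $w:=\lceil4kK\omega/\varepsilon\rceil$ and $D:=4w$;
- an integer $d\ge KD$ with $w2^{-d}\le\epsilon_1$;
- $c_1:=64K(\omega+D)$, and $\delta>0$ with $(1-\delta)^{c_1k}\ge2^{-\varepsilon/2}$.

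Let $\tau:=\lfloor\varepsilon\log_2Q/(4k)\rfloor$. For large $Q$,
$$4^{-k\tau}\ge Q^{-\varepsilon/2},\qquad\exp(-2w\tau/K)\le Q^{-\omega}.\tag{5}$$
Repeat the unique game $c_1\log_2Q$ times. The resulting game has $N^{O(\log Q)}$ edges $(u,v,c)$, and labels in $\mathbb F_2^h$ with $d<h=O(\log Q)$. Its value $\mathrm{val}$ satisfies $\mathrm{val}^k\ge Q^{-\varepsilon/2}$ if the formula is satisfiable, and $\mathrm{val}\le Q^{-K(\omega+D)}$ otherwise.

**The system.** Identify $[Q]$ with $\Gamma:=\mathbb F_2^{\log_2Q}$. Let $\mathcal C$ be the group of maps $\mathbb F_2^h\to\Gamma$ whose coordinates have degree at most $d$. It contains the constant maps and is invariant under the translations $x\mapsto x^c$, where $x^c(a):=x(a+c)$. A product of $d$ affine functions can separate one point from any $d$ others. Hence the values of a uniform $x\in\mathcal C$ at any $d+1$ points are independent and uniform.

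A *noise* $e\in\mathcal C$ is a sum of $2^d\tau$ independent terms $\zeta\mathbf 1_\Lambda$, where $\zeta\in\Gamma$ is uniform and $\Lambda$ is a uniform affine subspace of codimension $d$. Write $\mathcal NH(x):=\mathbb E_eH(x+e)$.

Draw $u$ as the left end of a uniform edge. Then draw independently $k$ uniform edges $(u,v_r,c_r)$ at $u$, noises $e_1,\dots,e_k$, a uniform $x\in\mathcal C$ and a uniform $S\in\Gamma^k$. Set
$$V_r:=\big(v_r,\ (x+e_r)^{c_r}+S_r\big).$$
Since $|\mathcal C|\le Q^{(h+1)^d}$ and there are $2^{O(\log^2Q)}$ ways to draw a noise, the size and running time are as claimed. For comparison, let $V'_r:=(v_r,x_r)$, where $x_1,\dots,x_k$ are independent uniform members of $\mathcal C$.

We need two lemmas about functions on $\mathcal C$. Every character of $\mathcal C$ has the form
$$\chi_\alpha(x)=(-1)^{\sum_a\langle\alpha(a),x(a)\rangle},\qquad\alpha:\mathbb F_2^h\to\Gamma.$$
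Call a character *low* if it has such a representation with $|\operatorname{supp}\alpha|\le D$. That representation is unique because $2D\le d+1$, and we call its support the support of the character.

**Lemma 5.9.** *Every character is an eigenfunction of $\mathcal N$ with eigenvalue in $[0,1]$. If it is not low, its eigenvalue is at most $\exp(-w\tau)$.*

*Proof.* The eigenvalue of $\chi_\alpha$ is $(1-\rho)^{2^d\tau}$, where $\rho:=\Pr_\Lambda[\sum_{a\in\Lambda}\alpha(a)\ne0]$. It suffices to show that $\chi_\alpha$ is low when $\rho<w2^{-d}$.

By Reed–Muller testing, for each $\zeta\in\Gamma$ the function $\langle\zeta,\alpha(\cdot)\rangle$ agrees with a polynomial of degree at most $h-d-1$ outside a set $E_\zeta$ of fewer than $2w$ points. Such a polynomial is orthogonal to all polynomials of degree at most $d$. So every $f$ of degree at most $d$ satisfies
$$\sum_a\langle\zeta,\alpha(a)\rangle f(a)=\sum_{a\in E_\zeta}f(a).$$
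The set $E_\zeta\triangle E_{\zeta'}\triangle E_{\zeta+\zeta'}$ has fewer than $6w\le d$ points, and every such $f$ sums to zero on it. It is therefore empty.

Thus $\mathbf 1_{E_\zeta}(a)=\langle\zeta,\alpha'(a)\rangle$ for some $\alpha':\mathbb F_2^h\to\Gamma$, and $\chi_{\alpha'}=\chi_\alpha$. Each point of $\operatorname{supp}\alpha'$ lies in half of the sets $E_\zeta$, so $|\operatorname{supp}\alpha'|<4w=D$. ∎

For $H:\mathcal C\to\mathbb R$, let $\mathrm{Inf}_a(H)$ be the sum of $\widehat H(\chi)^2$ over the low characters whose support contains $a$. Put
$$\xi(H):=Q^{D/2}\Big(\sum_a\mathrm{Inf}_a(H)^2\Big)^{1/K}.$$

**Lemma 5.10.** *If $H:\mathcal C\to[0,1]$ has mean $\mu$, then*
$$\|\mathcal NH\|_K=O\big(Q^{2\omega/K}\mu+\xi(H)+Q^{-\omega}\big).$$

*Proof.* We first show that every combination $F$ of low characters with $\|F\|_2\le1$ satisfies
$$\|F\|_K=O\big(\|F\|_2+\xi(F)\big).\tag{6}$$
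The argument is a square-function estimate in the style of Bourgain [6].

Write $F=\sum_YF_Y$, where $F_Y$ collects the characters with support $Y$. Since $KD\le d$, we may compute $\mathbb EF^K$ as if all the values $x(a)$ were independent. Let $x'$ be an independent copy of $x$, and define
$$\widetilde F_Y:=\sum_{Y'\subseteq Y}(-1)^{|Y'|}F_Y\big(x|_{Y\setminus Y'},\,x'|_{Y'}\big).$$
Then $\mathbb E[\widetilde F_Y\mid x]=F_Y$. Exchanging $x(a)$ with $x'(a)$ negates $\widetilde F_Y$ if $a\in Y$, and leaves it unchanged otherwise. Apply Jensen's inequality, make the exchanges independently at random, and apply Bonami's inequality to the resulting signs. This gives
$$\mathbb EF^K\le\mathbb E\Big(\sum_Y\widetilde F_Y\Big)^K\le(K-1)^{DK/2}\,\mathbb E\Big(\sum_Y\widetilde F_Y^2\Big)^{K/2}.$$

Expand the last power over tuples $(Y_1,\dots,Y_{K/2})$. We have $\|\widetilde F_Y\|_2\le2^D\|F_Y\|_2$ and $\|\widetilde F_Y\|_\infty\le2^DQ^{D/2}\|F_Y\|_2$. By independence and the first bound, the pairwise disjoint tuples contribute $O(\|F\|_2^K)$. By the second bound and $\|F\|_2\le1$, the other tuples contribute at most
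$$O(Q^{DK/2})\sum_{Y_1\cap Y_2\ne\emptyset}\|F_{Y_1}\|_2^2\|F_{Y_2}\|_2^2=O(\xi(F)^K).$$
This proves (6).

Now let $F$ be the projection of $H$ onto the low characters. By Hölder's inequality and (6),
$$\|F\|_2^2=\langle H,F\rangle\le\mu^{1-1/K}\cdot O\big(\|F\|_2+\xi(H)\big).$$
Hence $\|F\|_2=O(\mu^{1-1/K}+\xi(H))$. The operator $\mathcal N$ only shrinks Fourier coefficients, so (6) gives the same bound for $\|\mathcal NF\|_K$.

Since $0\le\mathcal NH\le1$, we have $\mathcal NH\le|\mathcal NF|+\min\{1,|\mathcal N(H-F)|\}$. By Lemma 5.9 and (5), the last term has $K$-norm at most $\|\mathcal N(H-F)\|_2^{2/K}\le Q^{-\omega}$. Finally, comparing $\mu$ with $Q^{-2\omega}$ shows that $\mu^{1-1/K}\le Q^{2\omega/K}\mu+Q^{-\omega}$. ∎

*Proof of Proposition 5.8.* Suppose that the formula is satisfiable. Take an optimal labelling $\lambda$ and let $f_r(v,y):=y(\lambda(v))$. All guesses are correct if the $k$ edges are satisfied and $x,e_1,\dots,e_k$ vanish at $\lambda(u)$. A noise vanishes at a given point with probability at least $(1-2^{-d})^{2^d\tau}\ge4^{-\tau}$. By Jensen's inequality and (5),
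$$\mathrm{guess}\ge\mathrm{val}^k\,Q^{-1}4^{-k\tau}\ge Q^{-1-\varepsilon}.$$

Suppose now that the formula is unsatisfiable. We claim that every $s$ and every product set $U=U_1\times\dots\times U_k$ satisfy
$$\Pr[V\in U\mid S=s]\le O(Q^{\varepsilon/2})\Pr[V'\in U]+O(Q^{-\omega}).\tag{7}$$
Define
$$G_{r,v}(y):=\mathbf 1[(v,y+s_r)\in U_r],\qquad H_{r,u}(x):=\mathbb E_{(v,c)\mid u}\,G_{r,v}(x^c),$$
and let $\mu_{r,u}$ be the mean of $H_{r,u}$. Then $\Pr[V'\in U]=\mathbb E_u\prod_r\mu_{r,u}$. By Hölder's inequality,
$$\Pr[V\in U\mid S=s]=\mathbb E_{u,x}\prod_r\mathcal NH_{r,u}(x)\le\mathbb E_u\prod_r\|\mathcal NH_{r,u}\|_K.$$
Each norm is at most 1, and $\prod_r\min\{1,a_r+b_r\}\le\prod_ra_r+\sum_rb_r$ for nonnegative $a_r,b_r$. So Lemma 5.10 bounds the last expression by
$$O(Q^{2k\omega/K})\Pr[V'\in U]+O\Big(Q^{-\omega}+\sum_r\mathbb E_u\,\xi(H_{r,u})\Big).$$

To bound the influence term, fix $r$. Independently give each $u$ the label $a$ with probability at least $\mathrm{Inf}_a(H_{r,u})/D$, and each $v$ the label $a$ with probability at least $\mathrm{Inf}_a(G_{r,v})/D$. This is possible because the influences of each function sum to at most $D$. By convexity, $\mathrm{Inf}_a(H_{r,u})\le\mathbb E_{(v,c)\mid u}\mathrm{Inf}_{a+c}(G_{r,v})$. Therefore
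$$\mathrm{val}\ge D^{-2}\,\mathbb E_u\sum_a\mathrm{Inf}_a(H_{r,u})^2.$$
It follows that $\mathbb E_u\,\xi(H_{r,u})\le Q^{D/2}(D^2\mathrm{val})^{1/K}=O(Q^{-\omega})$. Since $2k\omega/K\le\varepsilon/2$, this proves (7).

Fix a level map, and let $U(s)$ be the set of $v$ for which (3) holds. For fixed $s$, the level of the $r$th item depends only on $v_r$. So $U(s)$ is a disjoint union of at most $(L+1)^k=O(Q^{k^2})$ product sets, one for each admissible vector of levels. By Lemma 5.4, the sets $U(s)$ are pairwise disjoint. Hence (7) gives
$$Q^{-k}\sum_s\Pr[V\in U(s)\mid S=s]\le O(Q^{\varepsilon/2-k})+O(Q^{k^2-\omega})\le Q^{\varepsilon-k}$$
for large $Q$. The left side is the probability of capture. ∎

### 5.4 Proofs of Theorems 5.2 and 5.3

We may assume that $\varepsilon<1/2$. Apply Proposition 5.8 with $\varepsilon/4$ in place of $\varepsilon$, and then Proposition 5.6 with tolerance $\eta=Q^{-k}$. The known bounds on $\mathrm{OPT}$ for satisfiable and unsatisfiable formulas differ by a factor
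$$\Omega\big(Q^{k-1-\varepsilon/2}\big).\tag{8}$$

For Theorem 5.2, let $Q$ be the least power of two with $Q^k\ge\log_2N$. Use Lemma 5.7(1) with $\kappa=12k^3Q^k+1$. Since $n\le2\Delta\kappa^L$,
$$\log n=O(Q^k\log Q)=O(\log N\log\log N).$$
The market is therefore built in time $N^{O(\log\log N)}$. Moreover,
$$(\log n)^{1-1/k-\varepsilon}=O\big(Q^{k-1-k\varepsilon}\log Q\big),$$
which is smaller than (8) for large $N$. An approximation within this factor would thus decide 3SAT in time $N^{O(\log\log N)}$. ∎

For Theorem 5.3, take $k=2$ and let $Q$ be the largest power of two allowed by Lemma 5.7(2). Then $Q=\Theta(\gamma^{-1}/\log\gamma^{-1})$, so (8) exceeds $\gamma^{-(1-\varepsilon)}$ for small $\gamma$. For fixed $\gamma$, the number $Q$, the ladder and the valuations are constants, and the reduction takes polynomial time. ∎
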